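\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\be}{\beta}
\newcommand{\s}{\sigma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{Av}_i}
\newcommand{\ssum}{\sideset{}{^*}\sum_{cd}}

\begin{document}

\title[From Parisi to Edwards--Anderson]{From Parisi to Edwards--Anderson:\\ the first correction in $1/d$.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the first correction to the Parisi formula for short range spin glasses in high dimension. For the Edwards--Anderson model on $\Z^d$ with Gaussian couplings of variance $1/(2d)$ and no external field, at every fixed positive temperature, the free energy is $P(\be)-c(\be)/(2d)+o(1/d)$ as $d\to\infty$. Here $P(\be)$ is the Parisi solution of the Sherrington--Kirkpatrick model, and $c(\be)>0$ is an explicit four-replica functional of the Parisi measure. The same expansion, with the degree in place of $2d$, holds on the hypercube and on large random regular graphs. The proof follows the Legendre formalism proposed by Kersting, Kistler, Schertzer and Schmidt. We show that on these graphs its high temperature expansion, taken to second order, is accurate up to the physical value of the coupling, also when replica symmetry is broken.
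\end{abstract}

\maketitle

\section{Introduction}
The Parisi formula \cite{parisi,guerra,tala} gives the free energy $P(\be)$ of the Sherrington--Kirkpatrick (SK) model at every temperature. For the short range model of Edwards and Anderson \cite{ea} it should be the first term of an expansion in the inverse dimension. Such expansions were derived with the replica method by Georges, M\'ezard and Yedidia \cite{gmy}, and for Bethe lattices by Parisi and Tria \cite{pt}. Rigorous results at low temperature concern the first term. It is known for diluted models of large degree \cite{gt,dms} and in the Kac limit \cite{ft}, and Marinari, Mourrat and Parisi \cite{mmp} have recently bounded the difference between the zero field Edwards--Anderson and SK free energies in large dimension.

The goal of this paper is the next term. Let $f_d(\be)$ be the free energy of the model on $\Z^d$ with Gaussian couplings of variance $1/(2d)$ and no external field. We prove that for every fixed $\be\in(0,\infty)$,
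\begin{equation}\label{main0}
f_d(\be)=P(\be)-\frac{c(\be)}{2d}+o\Big(\frac1d\Big)\qquad(d\to\infty),
\end{equation}
with $c(\be)>0$ given by \eqref{coef} below. In particular the error of the mean field approximation is exactly of order $1/d$. To our knowledge this coefficient had not been identified rigorously for any $\be>1$.

The approach comes from Kersting, Kistler, Schertzer and Schmidt \cite{kkss}. They multiply the variance of the interaction by a parameter $\alpha$, add hierarchical Gaussian fields, and take a Legendre transform with respect to the variances of these fields. They observe that the Parisi solution is the Taylor expansion of the resulting Gibbs potential to first order in $\alpha$, evaluated at $\alpha=1$. Two inputs are left open there: concavity of the functional in finite volume, and control of the remainder. In the SK model the term of second order is $O(1/N)$ and disappears in the limit. On a graph of degree $z$ it is of order $1/z$ and survives. We show that it is the true correction, at any positive temperature.

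In zero field, the concavity has recently been established by Chen, Ho and Issa \cite{chi}. What we add is the control of the remainder. We split the local overlaps into slow and fast modes of the adjacency matrix. The slow modes cannot be treated perturbatively, but in high dimension there are very few of them, and concavity forces them to concentrate. The fast modes are weakly coupled whatever the temperature, and a cavity expansion computes their contribution.

Section \ref{sec_mf} recalls the mean field objects and defines $c(\be)$. Section \ref{sec_sr} states the result for a class of regular graphs and proves it. Related work and open problems are discussed in Section \ref{sec_out}.

\section{Mean field systems}\label{sec_mf}
Throughout, $\be\in(0,\infty)$ is fixed and $C$ denotes constants which depend only on $\be$.

\subsection{The Parisi solution, and its first correction}
For a probability measure $\mu$ on $[0,1]$ put $\zeta(s)=\mu([0,s])$, and let $\varphi_\mu$ solve
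\[
\partial_s\varphi+\frac{\be^2}{2}\big(\partial_{xx}\varphi+\zeta(s)(\partial_x\varphi)^2\big)=0,\qquad \varphi(1,x)=\log\cosh x .
\]
The Parisi functional and the Parisi solution are
\[
\mathcal P(\mu)=\varphi_\mu(0,0)-\frac{\be^2}{2}\int_0^1 s\,\zeta(s)\,ds,\qquad P(\be)=\min_\mu\mathcal P(\mu).
\]
The functional is Lipschitz for the Wasserstein distance $W_1$ \cite{guerra}. It has a unique minimizer $\mu_\be$ \cite{ac_unique}, whose support contains $0$ \cite[Theorem 1]{ac_prop}. For $\be\le1$ one has $\mu_\be=\delta_0$. For $\be>1$ the support is an interval \cite{lopatto}; we shall not need this.

Let $(q_{ab})_{a\neq b}$ be the Ruelle array of $\mu$ \cite[Chapter 2]{panchenko}. This is the exchangeable ultrametric array with $q_{12}\sim\mu$ which satisfies the Ghirlanda--Guerra identities:
\begin{equation}\label{gg}
\text{given }(q_{ab})_{a,b\le k},\quad q_{1,k+1}\ \text{ has law }\ \frac1k\Big(\mu+\sum_{b=2}^k\delta_{q_{1b}}\Big).
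\end{equation}
Given the array, let $B^a$ be Brownian motions such that $B^a=B^b$ up to time $q_{ab}$, with independent increments on distinct branches. Let
\[
dX^a_s=\be^2\zeta(s)\,\partial_x\varphi_\mu(s,X^a_s)\,ds+\be\,dB^a_s,\qquad X_0^a=0,
\]
and let $s_a=\pm1$ be conditionally independent spins with means $\tanh X^a_1$. Conditionally on the array, put
\[
\Gamma_{ab}=\E[s_as_b],\qquad \kappa_{ab,cd}=\Cov(s_as_b,\,s_cs_d).
\]
The coefficient in \eqref{main0} is $c(\be)=c(\mu_\be)$, where
\begin{equation}\label{coef}
c(\mu)=\frac{\be^4}{8}\,\E\big[\kappa_{12,12}^2-4\,\kappa_{12,13}^2+3\,\kappa_{12,34}^2\big].
\end{equation}
For $\be\le1$ this gives $c(\be)=\be^4/8$.

The functions $\partial_x\varphi_\mu$ are uniformly Lipschitz in $x$ and depend continuously on $\mu$ \cite{ac_prop,jt}. Hence $\Gamma$ and $\kappa$ are jointly continuous in $\mu$ and the array. The law of the array is continuous in $\mu$, so $c(\mu)$ is continuous. Moving the terminal time from $1$ to $2$ does not change the law of the spins, and extends $c$ continuously to measures on $[0,2]$.

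\subsection{Derrida--Ruelle cascades}
Fix $0=m_0<m_1<\dots<m_{K+1}=1$ and put $w_r=m_{r+1}-m_r$. Let $(v_\gamma)_{\gamma\in\N^K}$ be the normalized weights of the cascade with parameters $m_1,\dots,m_K$. We write $\gamma|r$ for the ancestor of $\gamma$ at depth $r$. For $\s\in\{\pm1\}^N$ and $A\subset\{1,\dots,N\}$ put $\s_A=\prod_{i\in A}\s_i$. All our Hamiltonians have the form
\begin{equation}\label{ham}
H(\s,\gamma)=\sum_A\sum_{r=1}^K\sqrt{t_{A,r}}\;g_{A,\gamma|r}\,\s_A ,
\end{equation}
with variances $t_{A,r}\ge0$ and independent standard Gaussians $g$. With $E_o$ the uniform average over $\s$, set
\[
\mathcal F(t)=\E\log\sum_\gamma v_\gamma\,E_o\,e^{H(\s,\gamma)} .
\]
We write $\nu$ for the expected Gibbs average over replicas $(\s^a,\gamma^a)$, and $r_{ab}\in\{0,\dots,K\}$ for the depth of the last common ancestor of $\gamma^a$ and $\gamma^b$. We call $r_{ab}$ the level of the pair.

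The following standard facts come from the Bolthausen--Sznitman invariance \cite{bs}; see \cite[Chapters 2 and 4]{panchenko} and \cite[Chapter 14]{talabook}. Put $Y_K=\log E_oe^H$ and $Y_{r-1}=m_r^{-1}\log\E_re^{m_rY_r}$, where $\E_r$ integrates the Gaussians of depth $r$.
\begin{itemize}
\item[i)] $\mathcal F(t)=Y_0$.
\item[ii)] Whatever $t$ is, under $\nu$ the levels form the Ruelle array of $\sum_rw_r\delta_r$.
\item[iii)] Given the levels, the Gaussians along the sampled paths are generated from the root down, independently on distinct branches, with density $e^{m_r(Y_r-Y_{r-1})}$ at depth $r$. Each $\s^a$ is then drawn independently from the Gibbs measure of $H(\cdot,\gamma^a)$.
\item[iv)] In particular, suppose that the spin $\s_i$ enters $H$ only through a field with covariance $\be^2Q_{r_{ab}}$. Given the levels, $(\s_i^a)_a$ is then independent of the other spins, and is distributed as $(s_a)_a$ for the measure $\mu_Q=\sum_rw_r\delta_{Q_r}$.
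\end{itemize}

Let the variances move affinely with a parameter. The derivative of the covariance of $H$ is then
\begin{equation}\label{D}
D^{ab}=\sum_Ah_A(r_{ab})\,\s_A^a\s_A^b,\qquad h_A(0)=0 .
\end{equation}
For a bounded function $f$ of $k$ replicas, Gaussian integration by parts gives $\mathcal F'=\frac12\sum_Ah_A(K)-\frac12\nu(D^{12})$ and
\begin{equation}\label{ibp}
\nu(f)'=\sum_{a<b\le k}\nu(fD^{ab})-k\sum_{a\le k}\nu(fD^{a,k+1})+\frac{k(k+1)}2\,\nu(fD^{k+1,k+2}).
\end{equation}
We shorten $\sum^*_{cd}X^{cd}=X^{12}-2X^{13}-2X^{23}+3X^{34}$. Then
\[
\mathcal F''=-\tfrac12\mathcal Q(D),\qquad\text{where}\quad \mathcal Q(D)=\ssum\nu(D^{12}D^{cd}).
\]

\subsection{Concavity, or: a Poincar\'e inequality}
The next lemma is due to Chen, Ho and Issa \cite[Section 5]{chi}. So are its reduction to a Poincar\'e inequality and the use of truncated cascades. We include a proof, by a Bochner identity, to keep the paper self-contained.

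\begin{lemma}\label{concave}
$\mathcal F$ is concave in $t$. Moreover $\mathcal Q(D)\ge0$ for every $t$ and every $D$ of the form \eqref{D}.
\end{lemma}

\begin{proof}
It suffices to prove concavity when all variances are positive. The second claim then follows for such $t$, and both extend to the boundary by continuity.

\emph{Truncation.} The unnormalized cascade attaches the weights $e^{y_k/m_r}$ to the children of a vertex of depth $r-1$, where $e^{-y_1}<e^{-y_2}<\dots$ is a standard Poisson process. Keep the first $L$ children of each vertex and list them in random order. The density of $(y_1,\dots,y_L)$ is proportional to $\exp(-\sum_ky_k-\max_ke^{-y_k})$, which is exchangeable and log-concave. Adding small independent Gaussians to the $y$'s makes it smooth and positive, and preserves both properties by Pr\'ekopa's theorem. The original $\mathcal F$ is recovered, up to an additive constant, by removing this noise and letting $L\to\infty$ (monotone convergence). So it is enough to treat
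\[
\mathcal F=\E\log\sum_\iota e^{a_\iota\cdot x},\qquad x=(g,y),
\]
where $\iota=(\s,\gamma)$ runs over a finite set, and $x$ has density $e^{-V}$ with $V=|g|^2/2+V_0(y)$ and $V_0$ smooth and convex.

Let $\langle\cdot\rangle$ be the average over $\iota$ with weights $\pi_\iota\propto e^{a_\iota\cdot x}$. Put $\hat f=f-\langle f\rangle$ and $(f,f')=\E\langle ff'\rangle$. Along an affine path of variances, the coefficient $a_j$ of a Gaussian $g_j$ satisfies $\dot a_j=\theta_ja_j$ and $\ddot a_j=-\theta_j^2a_j$, with $\theta_j=\dot t_j/(2t_j)$. With $f=\dot a\cdot g$, one integration by parts gives
\[
\mathcal F''=\|\hat f\|^2-\sum_j\|\widehat{\partial_jf}\|^2 .
\]
Only the $g$-coordinates contribute to the sum. We must show that this expression is nonpositive.

\emph{Bochner identity.} The adjoint of $\partial_j$ is $\partial_j^*=-\partial_j-\hat a_j+\partial_jV$, and $[\partial_k,\partial_j^*]=\partial_{jk}V+\langle\hat a_j\hat a_k\rangle$. For smooth compactly supported $u$, put $U_j=\widehat{\partial_ju}$ and $\mathcal Lu=\sum_j\partial_j^*U_j$. Then $\langle\mathcal Lu\rangle=0$ and $\partial_kU_j=\widehat{\partial_{jk}u}-\langle\hat a_kU_j\rangle$. Therefore
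\begin{align*}
\|\mathcal Lu\|^2&=\sum_{j,k}(\partial_jU_k,\partial_kU_j)+\sum_{j,k}\big(U_k,[\partial_k,\partial_j^*]U_j\big)\\
&=\sum_{j,k}\|\widehat{\partial_{jk}u}\|^2+\E\langle U\cdot\nabla^2V\,U\rangle+\tfrac12\E\big\langle(\hat a^1\cdot U^2+\hat a^2\cdot U^1)^2\big\rangle,
\end{align*}
where the superscripts denote two independent samples of $\iota$. Hence $\|\mathcal Lu\|^2$ dominates the sum of $\|U_j\|^2$ over the $g$-coordinates, and
\begin{equation}\label{dual}
(\hat f,\mathcal Lu)=\sum_j(\widehat{\partial_jf},U_j)\le\Big(\sum_j\|\widehat{\partial_jf}\|^2\Big)^{1/2}\|\mathcal Lu\| .
\end{equation}

\emph{Symmetry.} By \eqref{dual} it remains to show that $\hat f$ lies in the closure of the range of $\mathcal L$. Let $h$ be its component orthogonal to this range. Then $\langle h\rangle=0$ and $\mathcal Lh=0$ weakly. For the differences $h_\iota-h_{\iota'}$ this is a system with principal part the Laplacian, so $h$ is smooth. Testing against $\chi^2h$ for a cutoff $\chi$ gives $\sum_j\|\chi\widehat{\partial_jh}\|^2\le4\||\nabla\chi|h\|^2$. Letting $\chi\uparrow1$, we find $h=\hat b$ for a constant vector $(b_\iota)$. Thus $\|h\|^2=(h,\hat f)=\sum_\iota b_\iota\,\E[\pi_\iota\hat f_\iota]$.

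Spin flips, with the corresponding sign changes of $g$, and automorphisms of the tree preserve the model and act transitively on the $\iota$'s. So $\E[\pi_\iota\hat f_\iota]$ does not depend on $\iota$. These numbers sum to zero, hence $h=0$.
\end{proof}

\section{Short range systems}\label{sec_sr}
Let $G$ be a simple $z$-regular graph on $N$ vertices. Its free energy is
\[
F_G(\be)=\frac1N\,\E\log E_o\exp\Big(\frac{\be}{\sqrt z}\sum_{\{i,j\}\in E(G)}g_{ij}\s_i\s_j\Big),
\]
with independent standard Gaussians $g_{ij}$. Let $\psi$ be the adjacency matrix divided by $z$. Given $\eta\in(0,1)$, let $\Pi$ be the spectral projection of $\psi$ onto the eigenvalues of modulus larger than $\eta$. Its range consists of the \emph{slow modes}. We call a sequence of graphs with $z\to\infty$ \emph{admissible} if, for some $\eta\to0$ and all large $z$,
\begin{itemize}
\item[(A1)] $\operatorname{rank}\Pi\le Nz^{-40}$;
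\item[(A2)] $G$ is vertex-transitive, or $\operatorname{rank}\Pi=1$.
\end{itemize}

\begin{theorem}\label{thm}
For every $\be\in(0,\infty)$ and every admissible sequence of graphs,
\[
F_G(\be)=P(\be)-\frac{c(\be)}{z}+o\Big(\frac1z\Big).
\]
Moreover $c(\be)>0$.
\end{theorem}

The torus $(\Z/L\Z)^d$ with $L\ge3$ has $z=2d$ and eigenvalues $d^{-1}\sum_j\cos(2\pi k_j/L)$. By Hoeffding's inequality, at most a fraction $2e^{-d\eta^2/2}$ of them exceed $\eta$ in modulus. With $\eta=d^{-1/4}$, any sequence of tori with $d\to\infty$ is admissible. So the error in Theorem \ref{thm} is uniform in $L$, and \eqref{main0} follows. The hypercube $\{0,1\}^z$ is admissible for the same reason. By Friedman's theorem \cite{friedman}, a random $z$-regular graph satisfies (A1) and (A2) with $\eta=3/\sqrt z$, with probability tending to one as $N\to\infty$.

\subsection{The Legendre functional}
Choose
\[
n=z^{-2},\qquad K=z^3N^2,\qquad w=\frac{1-n}{K},\qquad m_r=n+(r-1)w\quad(r\ge1).
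\]
Thus $w_0=n$ and $w_r=w$ for $r\ge1$. A \emph{path} is a sequence $0=q_0\le q_1\le\dots\le q_K$. We write $\|q\|^2=\sum_rw_rq_r^2$ and $\mu_q=\sum_rw_r\delta_{q_r}$. For $\alpha\in[0,1]$ consider
\[
H(\s,\gamma)=\be\sqrt{\frac\alpha z}\sum_{\{i,j\}\in E(G)}g_{ij,\gamma|1}\,\s_i\s_j+\be\sum_i\sum_{r=1}^K\sqrt{q_r-q_{r-1}+nw}\;g_{i,\gamma|r}\,\s_i ,
\]
and put
\[
\Phi(\alpha,q)=\frac1N\mathcal F+\frac{\be^2}4(1-\alpha)-\frac{\be^2}2(q_K+Knw).
\]
This is the Legendre functional of \cite{kkss} on the graph $G$, with $K$ levels and two small changes. The fields have a minimal variance at each depth, and the couplings sit at depth one instead of at the root. Both changes are needed in Section \ref{sec_slow}.

Put $R_i^{ab}=\s_i^a\s_i^b$, and let $\av$ be the average over sites. Define
\[
p_r=\av\,\nu(R_i^{12}\mid r_{12}=r),\qquad \delta^{ab}_i=\mathbf 1_{\{r_{ab}\ge1\}}\big(R^{ab}_i-p_{r_{ab}}\big),\qquad \Delta^{ab}=\psi\,\delta^{ab}.
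\]
Omitted replica indices are $12$. For a random vector $X$ we write $\|X\|_k^k=\av\,\nu(|X_i|^k)$.

Along the path of one replica, let $\mathcal A_r$ be generated by the Gaussians of depth at most $r$, and let $u^r=\E[\s\mid\mathcal A_r]$. By iii), $p_r=\av\,\E(u^r_i)^2$. Since $u^r$ is a martingale and $u^0=0$ by symmetry, $p$ is a path with $p_K\le1$. Integration by parts gives
\begin{equation}\label{der}
\partial_{q_r}\Phi=-\frac{\be^2}2w_rp_r,\qquad \partial_\alpha\Phi=-\frac{\be^2}4\big(\|p\|^2+T\big),\qquad T=\av\,\nu(\delta_i\Delta_i).
\end{equation}
The term $\|p\|^2$ produces the Parisi solution, and $T$ is the remainder.

By \eqref{der}, the added variances $nw$ change $\Phi$ by at most $Cn$. Without them, $\Phi(1,0)$ equals $(nN)^{-1}\log\E Z^n$, where $Z$ is the partition function of $G$. By Gaussian concentration this is within $n\be^2/4$ of $F_G$. At $\alpha=0$, the recursion in i) is the one which solves the Parisi equation. Hence, for $q_K\le1$,
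\begin{equation}\label{ends}
\Phi(1,0)=F_G(\be)+O(z^{-2}),\qquad \Phi(0,q)+\frac{\be^2}4\|q\|^2=\mathcal P(\mu_q)+O(z^{-2}).
\end{equation}

\subsection{Slow modes, or: concentration from concavity}\label{sec_slow}

\begin{proposition}\label{slow}
Under (A1) and (A2), $\|\Pi\delta\|_2^2\le Cz^{-3}$ for all $\alpha$ and $q$.
\end{proposition}

\begin{proof}
Let $U^r_i=(u_i^r)^2$. On $\{r_{12}=r\}$ the two replicas are independent given their common ancestor, and the conditional mean of $R$ is $U^r$. We bound first the fluctuations of $R$ around $U^r$, then those of $U^r$.

\emph{Step 1: fluctuations given the ancestor.} Let $\Sigma^r=\Cov(\s\mid\mathcal A_r)$. For $r\ge1$ regard $Y_r$ as a function of the field vector accumulated up to depth $r$, and let $\mathsf H^r$ be its Hessian. Differentiating the recursion gives $\nabla Y_r=u^r$, $\mathsf H^K=\Sigma^K$ and
\[
\mathsf H^{r}=\E[\mathsf H^{r+1}\mid\mathcal A_r]+m_{r+1}\Cov(u^{r+1}\mid\mathcal A_r).
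\]
Since $n\le m_{r+1}\le1$, we have $n\Sigma^r\preceq\mathsf H^r\preceq\Sigma^r$.

For $1\le r<K$, the step from depth $r$ to $r+1$ is realized by the diffusion $dX=m_{r+1}\nabla Y(t,X)\,dt+dB$ in $\R^N$, where $Y(t,\cdot)$ is the Cole--Hopf interpolation from $Y_r$ to $Y_{r+1}$. It runs for a time at least $t_0=\be^2nw$. With $\mathsf H_t=\nabla^2Y(t,X_t)$, It\^o's formula gives
\[
d\nabla Y=\mathsf H_t\,dB,\qquad d\mathsf H_t=-m_{r+1}\mathsf H_t^2\,dt+d(\text{martingale}).
\]
As above, $\mathsf H_t\succeq0$ and $\tr\mathsf H_t\le N$. So in Frobenius norm $\E\|\mathsf H_t\|_F^2\ge\E\|\mathsf H^r\|_F^2-2N^3t$, and
\[
N(p_{r+1}-p_r)\ge\int_0^{t_0}\E\|\mathsf H_t\|_F^2\,dt\ge t_0\big(\E\|\mathsf H^r\|_F^2-N^3t_0\big).
\]
We sum over $r<K$, bound $\|\mathsf H^K\|_F^2$ by $N^2$, and use $w\le N^{-2}$. This yields
\[
\sum_{r\ge1}w\,\E\|\Sigma^r\|_F^2\le n^{-2}\sum_{r\ge1}w\,\E\|\mathsf H^r\|_F^2\le CNn^{-3}.
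\]
Given the ancestor, the covariance of $R_i$ and $R_j$ is $(\Sigma^r_{ij})^2+2u^r_iu^r_j\Sigma^r_{ij}$. Its modulus is at most $3|\Sigma^r_{ij}|$. By Cauchy--Schwarz and (A1),
\begin{equation}\label{E1}
\begin{aligned}
\mathcal E&:=\frac1N\,\nu\big(\mathbf 1_{\{r_{12}\ge1\}}|\Pi(R-U^{r_{12}})|^2\big)\\
&\le\frac{3\|\Pi\|_F}N\Big(\sum_{r\ge1}w\,\E\|\Sigma^r\|_F^2\Big)^{1/2}\le Cz^{-17}.
\end{aligned}
\end{equation}

\emph{Step 2: fluctuations of the ancestor.} Split $\{1,\dots,K\}$ into $z^3$ windows of consecutive levels, each of weight $\theta=(1-n)z^{-3}$. Let $\bar U^I$ be the average of $U^r$ over the window $I$. For a vector $\xi\in\R^N$ put
\[
D^{ab}=\mathbf 1_{\{r_{ab}\in I\}}\,\xi\cdot R^{ab},\qquad W^{ab}=\mathbf 1_{\{r_{ab}\in I\}}\,\xi\cdot U^{r_{ab}},\qquad \Xi=\theta\,\xi\cdot\bar U^I,
\]
and let $\Xi^a$ be $\Xi$ evaluated along the path of replica $a$. The variable $W^{1,k+1}$ depends only on $r_{1,k+1}$ and on the path of replica $1$. So by \eqref{gg} and iii), for any function $f$ of the first $k$ replicas and their paths,
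\[
k\,\nu(fW^{1,k+1})=\nu(f\,\Xi^1)+\sum_{b=2}^k\nu(fW^{1b}).
\]
With exchangeability, this gives
\begin{align*}
3\nu(W^{12}W^{34})&=\nu(W^{12}\Xi^3)+2\nu(W^{12}W^{13}),\\
2\nu(W^{12}W^{13})&=\nu(W^{12}\Xi^1)+\nu(W^{12}W^{12}),\\
2\nu(W^{12}\Xi^3)&=\nu(\Xi^1\Xi^2)+\nu(\Xi^1\Xi^1),\qquad \nu(W^{12}\Xi^1)=\nu(\Xi^1\Xi^1).
\end{align*}
Consequently
\begin{equation}\label{QW}
\mathcal Q(W)=-\tfrac14\,\nu\big((\Xi^1-\Xi^2)^2\big)\le-\frac n2\Var\Xi .
\end{equation}
The inequality holds because the two paths, \emph{couplings included}, are independent on the event $\{r_{12}=0\}$, which has probability $n$.

On the other hand $\mathcal Q(D)\ge0$ by Lemma \ref{concave}. As $W$ is a conditional expectation of $D$, we have $|\mathcal Q(D)-\mathcal Q(W)|\le16\|D-W\|\,\|D\|$ with norms in $L^2(\nu)$. Therefore
\[
\frac n2\,\theta^2\Var(\xi\cdot\bar U^I)\le16\,\|D-W\|\,\|D\| .
\]
Sum this over the windows and over an orthonormal basis $\xi$ of the slow modes. The sum of $\|D-W\|^2$ is $N\mathcal E$, and that of $\|D\|^2$ is at most $N$. By \eqref{E1},
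\begin{equation}\label{E2}
\frac1N\sum_I\theta\,\E\big|\Pi(\bar U^I-\E\bar U^I)\big|^2\le\frac{32\sqrt{\mathcal E}}{n\theta}\le Cz^{-3}.
\end{equation}

\emph{Step 3: conclusion.} For any two levels, $\E|U^r-U^{r'}|^2\le4\,\E|u^r-u^{r'}|^2=4N|p_r-p_{r'}|$. The oscillations of $p$ over the windows sum to at most one, so
\begin{equation}\label{E3}
\frac1N\sum_I\sum_{r\in I}w\,\E|U^r-\bar U^I|^2\le4\theta .
\end{equation}
Finally, $\Pi(\E U^r-p_r\mathbf 1)=0$ by (A2). Indeed, this vector is zero if $G$ is vertex-transitive, and it is always orthogonal to the constants. The claim follows from \eqref{E1}, \eqref{E2} and \eqref{E3}.
\end{proof}

\subsection{Fast modes, or: the expansion to second order}

\begin{proposition}\label{fast}
Along an admissible sequence, uniformly in $\alpha\in[0,1]$ and in paths with $q_K\le1-\alpha$,
\[
\frac{\be^2}4\,T=\frac{2\alpha}z\,c(\mu_{q+\alpha p})+o\Big(\frac1z\Big).
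\]
In particular $|T|\le C/z$ for large $z$.
\end{proposition}

\begin{proof}
Fix a site $i$. For $t\in[0,1]$, multiply the variances of the couplings at $i$ by $t$, and add at $i$ an independent field with covariance $(1-t)\alpha\be^2p_{r_{ab}}$. Call $\nu_t$ the resulting average, which depends on $i$. Then $\nu_1=\nu$, and \eqref{ibp} holds with
\[
D^{ab}=\alpha\be^2R_i^{ab}\Delta_i^{ab}.
\]
Since $|\Delta_i|\le2$, Gronwall's lemma gives $\nu_t(f)\le C\nu(f)$ for nonnegative functions of at most six replicas. Hence, for functions of at most four replicas,
\begin{equation}\label{cav0}
|\nu(f)-\nu_0(f)|\le C\,\nu(f^2)^{1/2}\,\nu(\Delta_i^2)^{1/2}.
\end{equation}
At $t=0$, fact iv) applies with $Q_r=q_r+\alpha p_r+rnw$. In this proof $\Gamma$ and $\kappa$ refer to $\mu_Q$. They are functions of the levels and do not depend on $i$. Put $e^{ab}=\Gamma_{ab}-p_{r_{ab}}$, which vanishes when $r_{ab}=0$.

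\emph{Step 1: a first order bound.} By the definition of $p$, we have $\av\,\nu(\delta_ie)=0$, whereas $\nu_0(\delta_ie)=\|e\|^2$. So \eqref{cav0} gives
\begin{equation}\label{e}
\|e\|\le C\|\Delta\|_2 .
\end{equation}
If $f_i$ does not involve the spin at $i$, then $\nu_0(\delta_if_i)=\nu_0(ef_i)$. For any family of such functions of at most four replicas, \eqref{cav0} and \eqref{e} give
\begin{equation}\label{cav1}
\big|\av\,\nu(\delta_if_i)\big|\le C\,\|f\|_2\,\|\Delta\|_2 .
\end{equation}

\emph{Step 2: second moments.} Let $\chi$ be a function of the levels of four replicas with $|\chi|\le1$. Since $\psi$ is symmetric and $(\psi^2)_{ii}=1/z$,
\[
\av\,\nu(\chi\Delta_i^{12}\Delta_i^{cd})=\frac1z\av\,\nu(\chi\,\delta_i^{12}\delta_i^{cd})+\av\,\nu(\delta_i^{12}f_i),\qquad f=\chi\Big(\psi\Delta^{cd}-\frac{\delta^{cd}}z\Big).
\]
Here $f_i$ does not involve the spin at $i$. By Proposition \ref{slow},
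\[
\|f\|_2\le\eta\|\Delta\|_2+\|\Pi\delta\|_2+2/z\le\eta\|\Delta\|_2+C/z .
\]
By \eqref{cav0} and \eqref{e}, $\av\,\nu(\chi\,\delta_i^{12}\delta_i^{cd})=\nu(\chi\kappa_{12,cd})+O(\|\Delta\|_2+n)$, where the term $n$ accounts for pairs of level zero. Taking $\chi=1$ and $cd=12$, we get from \eqref{cav1} that $\|\Delta\|_2^2\le C/z+C\eta\|\Delta\|_2^2$. Thus, for large $z$,
\begin{equation}\label{L2}
\|\Delta\|_2^2\le C/z .
\end{equation}
Inserting this back, for general $\chi$ and $cd$,
\begin{equation}\label{two}
\av\,\nu(\chi\Delta_i^{12}\Delta_i^{cd})=\frac1z\,\nu(\chi\kappa_{12,cd})+O\Big(\frac{\eta+z^{-1/2}}z\Big).
\end{equation}

\emph{Step 3: fourth moments.} Let $\psi'=\psi(1-\Pi)$ and $f=\psi'(\Delta^3)$, the cube being taken entrywise. Then
\[
\|\Delta\|_4^4=\av\,\nu\big(\Delta_i^3\,(\psi\Pi\delta)_i\big)+\av\,\nu(\delta_if_i).
\]
The first term is at most $Cz^{-3/2}$ by Proposition \ref{slow}. Let $f_i^\circ$ be $f_i$ with $\delta_i$ replaced by zero. Then
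\[
|f_i-f_i^\circ|\le C\sum_k|\psi'_{ik}|\,\psi_{ik}\big(|\Delta_k|+1/z\big).
\]
Since $(\psi'^2)_{ii}\le(\psi^2)_{ii}=1/z$, the symmetric matrix $(|\psi'_{ik}|\psi_{ik})$ has row sums at most $1/z$, and hence norm at most $1/z$. So $\|f-f^\circ\|_2\le Cz^{-3/2}$ by \eqref{L2}. Also $\|f\|_2\le\eta\|\Delta^3\|_2\le2\eta\|\Delta\|_4^2$. Applying \eqref{cav1} to $f^\circ$ gives
\[
\|\Delta\|_4^4\le Cz^{-3/2}+C\eta z^{-1/2}\|\Delta\|_4^2 .
\]
Together with \eqref{L2}, this shows that
\begin{equation}\label{cubic}
\varrho:=\|\Delta\|_2\,\|\Delta\|_4^2\le C(\eta+z^{-1/4})/z=o(1/z).
\end{equation}

\emph{Step 4: the remainder.} We expand $\nu_t(\delta_i\Delta_i)$ to first order at $t=0$. By \eqref{ibp} and H\"older's inequality, the site average of its second derivative is $O(\varrho)$. As $\Delta_i$ does not involve the spin at $i$, fact iv) gives
\[
T=\av\,\nu_0(e\Delta_i)+\alpha\be^2\ssum\av\,\nu_0\big((\kappa_{12,cd}+e^{12}\Gamma_{cd})\,\Delta_i^{12}\Delta_i^{cd}\big)+O(\varrho).
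\]
By \eqref{e}, the terms containing $e^{12}\Gamma_{cd}$ are $O(\varrho)$. In the other terms, \eqref{ibp}, \eqref{e} and H\"older's inequality allow us to replace $\nu_0$ by $\nu$ at a cost $O(\varrho)$. Now $\av\,\nu(e\Delta_i)=\av\,\nu(e\delta_i)=0$. So \eqref{two} with $\chi=\kappa_{12,cd}$ and \eqref{cubic} yield
\[
T=\frac{\alpha\be^2}z\ssum\nu(\kappa_{12,cd}^2)+o(1/z)=\frac{8\alpha}{\be^2z}\,c(\mu_Q)+o(1/z).
\]
Finally $W_1(\mu_Q,\mu_{q+\alpha p})\le n$, and $c$ is uniformly continuous on the measures on $[0,2]$.
\end{proof}

\subsection{The reversed variational principle}
Let $q^*_0=0$, and for $r\ge1$ let $q_r^*$ be the $m_r$-quantile of $\mu_\be$. Then $W_1(\mu_{q^*},\mu_\be)\le n$. For a path $q$, put
\[
\mathcal G(\alpha,q)=\Phi\big(\alpha,(1-\alpha)q\big)+\frac{\be^2}4(1-\alpha)\|q\|^2 .
\]
This is Guerra's interpolation \cite{guerra}. Its minimum $\mathcal V(\alpha)=\min_q\mathcal G(\alpha,q)$ is a Legendre transform in the Hopf--Lax form of \cite{mourrat}. Indeed, for $\alpha<1$,
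\begin{equation}\label{hl}
\mathcal V(\alpha)=\min_q\Big\{\Phi(\alpha,q)+\frac{\be^2\|q\|^2}{4(1-\alpha)}\Big\}.
\end{equation}
The minimum is attained because $\Phi$ is Lipschitz in $q$. At $\alpha=1$, both $\mathcal G$ and $\mathcal V$ equal $\Phi(1,0)$. By \eqref{ends}, the expansion in Theorem \ref{thm} is therefore the case $\alpha=1$ of the next statement.

\begin{proposition}\label{gibbs}
Along an admissible sequence, uniformly in $\alpha\in[0,1]$, both $\mathcal V(\alpha)$ and $\mathcal G(\alpha,q^*)$ equal
\[
P(\be)-\frac{\alpha^2c(\be)}z+o\Big(\frac1z\Big).
\]
\end{proposition}

\begin{proof}
Since $\mathcal V\le\mathcal G(\cdot,q^*)$, we bound $\mathcal G$ from above and $\mathcal V$ from below. By \eqref{der},
\begin{equation}\label{sumrule}
\partial_\alpha\mathcal G(\alpha,q)=-\frac{\be^2}4\big(\|p-q\|^2+T\big),
\end{equation}
where $p$ and $T$ are evaluated at $(\alpha,(1-\alpha)q)$.

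\emph{Upper bound.} Take $q=q^*$. If $\|p-q^*\|^2\le z^{-1/2}$, then $\mu_{(1-\alpha)q^*+\alpha p}$ is within $o(1)$ of $\mu_\be$. Proposition \ref{fast} then gives
\[
\partial_\alpha\mathcal G(\alpha,q^*)\le-2\alpha c(\be)/z+o(1/z).
\]
If $\|p-q^*\|^2>z^{-1/2}$, the same inequality follows from $|T|\le C/z$. By \eqref{ends}, $\mathcal G(0,q^*)=P(\be)+O(z^{-2})$. Integrating in $\alpha$ gives the upper bound.

\emph{Lower bound.} Let $\alpha<1$, let $q$ be a minimizer in \eqref{hl}, and let $p$ and $T$ be evaluated at $(\alpha,q)$. The paths form a convex set which contains $(1-\alpha)p$. By \eqref{der}, the derivative of the functional in \eqref{hl} in the direction $(1-\alpha)p-q$ is
\[
-\frac{\be^2}{2(1-\alpha)}\,\|q-(1-\alpha)p\|^2 .
\]
It must be nonnegative, so $q=(1-\alpha)p$ and $\mathcal V(\alpha)=\mathcal G(\alpha,p)$. In particular Proposition \ref{fast} applies at $(\alpha,q)$, and $\mathcal V(0)\ge P(\be)-O(z^{-2})$ by \eqref{ends}.

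Next we locate $p$. By Lemma \ref{concave}, the function $t\mapsto\mathcal G(t,p)$ is concave. By \eqref{sumrule}, its derivative at $t=\alpha$ is $-\be^2T/4=O(1/z)$. Using \eqref{ends} and the upper bound,
\[
\mathcal P(\mu_p)\le\mathcal G(0,p)+Cz^{-2}\le\mathcal V(\alpha)+C/z\le P(\be)+C/z .
\]
The space of measures is compact, $\mathcal P$ is continuous, and its minimizer is unique. Hence $\mu_p\to\mu_\be$, uniformly in $\alpha$ and in the choice of minimizer.

The function $\mathcal V$ is locally Lipschitz on $[0,1)$ and continuous at $1$. It is touched from above at $\alpha$ by $\mathcal G(\cdot,p)$. Since $q+\alpha p=p$, Proposition \ref{fast} gives, at every point of differentiability,
\[
\mathcal V'(\alpha)=-\frac{\be^2}4\,T=-\frac{2\alpha c(\be)}z+o\Big(\frac1z\Big).
\]
Integrating in $\alpha$ gives the lower bound.
\end{proof}

For Gaussian couplings in zero field, on admissible graphs, we may summarize:
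\begin{center}
{\sf the correction to the Parisi solution is the second order term\\ of the high temperature expansion, at any positive temperature.}
\end{center}

\subsection{The sign of the correction}
It remains to prove that $c(\be)>0$. For continuous functions $h,h'$ on $[0,1]$, and with the array of $\mu_\be$, put
\[
\mathcal B(h,h')=\E\Big[h(q_{12})\ssum h'(q_{cd})\,\kappa_{12,cd}^2\Big].
\]
This form is symmetric by exchangeability, and $\mathcal B(1,1)=8c(\be)/\be^4$.

It is also nonnegative. Approximate $\mu_\be$ by measures $\mu_Q$ with $Q_0=0$ and $w_0\to0$. Consider two uncoupled spins in independent fields with covariance $\be^2Q_{r_{ab}}$, and let
\[
D^{ab}=\mathbf 1_{\{r_{ab}\ge1\}}\,h(Q_{r_{ab}})\,(R_1^{ab}-\Gamma_{ab})(R_2^{ab}-\Gamma_{ab}).
\]
This has the form \eqref{D}, and $\mathcal Q(D)\to\mathcal B(h,h)$ by iv). So $\mathcal B(h,h)\ge0$ by Lemma \ref{concave}. By Cauchy--Schwarz, it now suffices to find one $h$ with $\mathcal B(h,1)\neq0$.

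Let $h\ge0$ be supported in $[0,\varepsilon]$ with $h(0)>0$. Then $\int h\,d\mu_\be>0$, because $0$ lies in the support of $\mu_\be$. Put $\Gamma_{aa}=1$. If $q_{12}=0$, the replicas fall into independent clusters, each symmetric under a spin flip, with $1$ and $2$ in different clusters. Therefore $\kappa_{12,cd}^2=\Gamma_{1c}^2\Gamma_{2d}^2+\Gamma_{1d}^2\Gamma_{2c}^2$. By continuity, on $\{q_{12}\le\varepsilon\}$ and as $\varepsilon\to0$,
\[
\ssum\kappa^2_{12,cd}=1-2\big(\Gamma_{13}^2+\Gamma_{23}^2\big)+3\big(\Gamma_{13}^2\Gamma_{24}^2+\Gamma_{14}^2\Gamma_{23}^2\big)+o(1).
\]
On this event $\Gamma_{12}=o(1)$, and $\Gamma_{13}\Gamma_{23}=o(1)$ by ultrametricity. Let $b=\E\Gamma_{12}^2$, and note that $b<1$. By \eqref{gg}, on the same event,
\[
\E[\Gamma_{13}^2\mid q_{12}]=b/2+o(1),\qquad \E[\Gamma_{13}^2\Gamma_{24}^2\mid q_{12}]=b^2/6+o(1).
\]
Hence $\mathcal B(h,1)=\big((1-b)^2+o(1)\big)\int h\,d\mu_\be$, which is positive for small $\varepsilon$. This completes the proof of Theorem \ref{thm}.\qed

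\section{Conclusion and outlook}\label{sec_out}
The proof uses several earlier ideas. Expanding a Legendre transform around the non-interacting system goes back to Plefka \cite{plefka}, and was applied to the overlap in \cite{gmy} and \cite{kkss}. Concavity in $\be^2$ of the limiting free energy was proved in \cite{ac_leg}. Concavity in the path for a single spin appears in \cite{cim,ho}, and the finite volume statement used here in \cite{chi}. Step 1 of Proposition \ref{slow} is the decay of covariances under stochastic localization \cite{eldan}. Logarithmic moments and averages over overlap levels are also used in the quantitative Parisi formulas of Aronow and Lopatto \cite{al}. The interpolation in Proposition \ref{fast} is Talagrand's cavity method \cite{talabook}. The new points are the concentration of the slow modes at a rate independent of the volume, and the spectral splitting which closes the cavity estimates at low temperature.

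Formula \eqref{coef} passes a simple formal check. For small overlaps it gives $c(\mu_\be)\approx\frac{\be^4}{8}\big(1-6\int q^2d\mu_\be\big)$. Since $\partial P/\partial\be^2=\frac14\big(1-\int q^2d\mu_\be\big)$, this is the effect of moving the critical point to $\be^2=1+3/z$. To this order, that is the solution of the Bethe lattice condition $(z-1)\,\E\tanh^2(\be g/\sqrt z)=1$.

Several questions remain open. We control the expansion to second order only, and prove nothing about the convergence of the infinite series asked for in \cite{kkss}. Our constants depend on $\be$, so the ground state energy is not covered. Lemma \ref{concave} uses both the Gaussian law of the couplings and the spin flip symmetry, so $\pm1$ couplings and a uniform external field need a further argument. Finally, Theorem \ref{thm} concerns the free energy as $d\to\infty$. It does not decide whether replica symmetry is broken in any fixed dimension.

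\end{document}
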